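# The Optimal Error Floor for Bilevel Reinforcement Learning with an Unrealizable Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel reinforcement learning (RL) fits a reward while accounting for the policy that the reward induces. A recent Hessian-free method reaches squared hypergradient norm $\epsilon$ with $\tilde O(\epsilon^{-2})$ samples, up to an error floor $O(\epsilon_{kl}+\epsilon_{fd}^2)$. The two terms measure how far the best policy in the class is from its Boltzmann policy. In this work, we show that the optimal floor at this sample complexity is, up to logarithms, $F=\min\{\epsilon_{kl},\epsilon_{fd}^2\}$. A reweighted Hessian-free algorithm attains it. To reach $\epsilon\ll F$ with $d$ reward parameters, every algorithm needs $\Omega(\epsilon^{-2}\min\{d,(F/\epsilon)^{1/3}\})$ samples, even with a simulator and unlimited computation. A dimension-free guarantee with no floor therefore costs $\Omega(\epsilon^{-7/3})$ samples. For $d=1$ we determine the whole minimax learning curve, which is $\tilde\Theta(n^{-1}+\min\{F,n^{-1/2}\})$ after $n$ samples.

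## 1 Introduction

In bilevel RL, an inner problem trains a policy on a parameterized reward, and an outer problem scores the reward on trajectories of that policy. Learning from human feedback is the main example (Chakraborty et al., 2024). The outer gradient, called the hypergradient, depends on how the trained policy responds to the reward. With entropy regularization and no restriction on the policy, this response has a closed form (Yang et al., 2025). A parameterized policy class follows that form only approximately.

Gaur et al. (2025) handle parameterized policies with a penalty method and $\tilde O(\epsilon^{-3})$ samples. Saxena et al. (2026) use the closed form instead. Their Approximate Hypergradient Optimization (AHO) algorithm needs $\tilde O(\epsilon^{-2})$ samples and only a Lipschitz log-policy, but its guarantee retains a term $O(\epsilon_{kl}+\epsilon_{fd}^2)$. Here $\epsilon_{kl}$ measures the log-ratio between the trained policy and its Boltzmann policy, and $\epsilon_{fd}$ measures the gradient of that log-ratio. Gaur et al. (2026) obtain $\tilde O(\epsilon^{-2})$ without such a term, for strongly regularized actors of fixed dimension with four bounded derivatives. These results leave open whether the term is necessary under the assumptions of AHO.

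**Definition 1.1 (Informal).** The *floor* of a guarantee is the part of its bound on the squared hypergradient norm that does not decrease with the number of samples.

We show that the floor can be lowered from a sum to a minimum, and no further. For the upper bound, we weight the value recursion by the advantage of the trained policy, which cancels the error that does not come from $\epsilon_{fd}$. For the lower bound, we construct a policy class that turns a perturbation of size $\epsilon$ in the transitions into a hypergradient of size $\sqrt\epsilon$. Our contributions are as follows.

1. **A smaller floor.** We give a Hessian-free algorithm with sample complexity $\tilde O(\epsilon^{-2})$ and floor $O(F)$, where $F=\min\{\epsilon_{kl},\epsilon_{fd}^2\}$ (Theorem 4.4).
2. **A lower bound for all algorithms.** Accuracy $\epsilon\ll F$ requires $\Omega(\epsilon^{-2}\min\{d,(F/\epsilon)^{1/3}\})$ samples (Theorem 4.5). Hence no dimension-free $\tilde O(\epsilon^{-2})$ guarantee improves on our floor by more than logarithms (Corollary 4.6).
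3. **The exact rate for one reward parameter.** The minimax error falls as $1/n$, stays at $F$ for $1/F\le n\le1/F^2$, and then falls as $n^{-1/2}$ (Theorem 4.7).

**Table 1: Bounds for bilevel RL with parameterized policies.** Critic approximation errors are omitted.

| Reference | Samples | Floor | Remarks |
|---|---|---|---|
| Gaur et al. (2025) | $\tilde O(\epsilon^{-3})$ | none | PL condition on a penalized objective |
| Gaur et al. (2026) | $\tilde O(\epsilon^{-2})$ | none | $C^4$ actor of fixed dimension |
| Saxena et al. (2026) | $\tilde O(\epsilon^{-2})$ | $\epsilon_{kl}+\epsilon_{fd}^2$ | Lipschitz log-policy, critics |
| Theorem 4.4 | $\tilde O(\epsilon^{-2})$ | $\min\{\epsilon_{kl},\epsilon_{fd}^2\}$ | Lipschitz log-policy, simulator |
| Theorem 4.5 | $\Omega(F^{1/3}\epsilon^{-7/3})$ | none | any algorithm, large $d$, $\epsilon\ll F$ |

## 2 Problem Formulation

**Markov Decision Process (MDP).** We consider Euclidean state and action spaces, a transition kernel $P$, a discount $\gamma\in(0,1)$ and a temperature $\tau>0$. The reward $r(s,a,x)$ has parameter $x\in\mathbb R^d$. The policy density $\pi_\theta(a|s)$ has parameter $\theta$ in a closed convex set $\Theta$. For a possibly signed kernel $\nu(a|s)$, write
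$$(\nu f)(s)=\int\nu(a|s)f(s,a)\,da,\qquad \|\nu\|_1=\sup_s\int|\nu(a|s)|\,da.$$
The value functions and the advantage of $\pi=\pi_\theta$ are given by
$$Q=r+\gamma PV,\qquad V=\pi[Q-\tau\log\pi],\qquad A=Q-\tau\log\pi-V.$$
The inner objective $J(\theta,x)$ is the mean of $V$ at the initial state. The Boltzmann policy of $\pi$ is
$$\pi^B=e^{(Q-V^B)/\tau},\qquad V^B(s)=\tau\log\int e^{Q(s,a)/\tau}da .$$

**Bilevel Reinforcement Learning.** A policy $\pi$ generates two independent trajectories of fixed length $H$. A label $y\in\{0,1\}$ is drawn from a law that depends only on this pair. Let $\Delta_x$ be the total reward of the first trajectory minus that of the second. The Bradley–Terry loss is $l=\log(1+e^{\Delta_x})-y\Delta_x$, and we put $\phi(x,\pi)=\mathbb E_\pi[l]$. The bilevel problem is
$$\min_{x\in\mathbb R^d}\ \Phi(x):=\phi(x,\pi_{\theta^*(x)}),\qquad \theta^*(x)=\arg\max_{\theta\in\Theta}J(\theta,x).$$

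**Sampling model.** An algorithm knows the reward family and the policy class. A *sample* is an initial state, a next state at any chosen $(s,a)$, or a label for any chosen pair. Choices may be adaptive and randomized, and samples may be reused without limit.

The letters $c,C$ denote positive constants that depend only on $\gamma,\tau,H$ and the regularity constant $L$ of Section 4. They never depend on a dimension. An unsubscripted $\nabla$ is the total derivative in $x$.

## 3 Proposed Approach

We first define reweighted value functions, then bound the bias of the resulting hypergradient, and then state the algorithm. This section uses Assumptions 4.1 and 4.3 together with the following one.

**Assumption 3.1.** Let $\pi=\pi_{\theta^*(x)}$ and $z=\log(\pi^B/\pi)$. For all $s$ and $x$,
$$\int\pi(a|s)\,|z(s,a)|\,da\le\epsilon_{kl},\qquad \int\pi(a|s)\,\|\nabla z(s,a)\|\,da\le\epsilon_{fd}.$$

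This is Assumption 3.1 of Saxena et al. (2026), with the total derivative that their proofs use. Throughout the paper, $\epsilon_{kl}\le c_0$ for a small constant $c_0\le1$, and $F=\min\{\epsilon_{kl},\epsilon_{fd}^2\}$.

### 3.1 Reweighted Value Functions

For $\|\nu\|_1\le\gamma^{-1/2}$, let $W^\nu$ be the bounded solution of
$$W^\nu=\nabla r+\gamma P\nu W^\nu. \tag{1}$$
The choices $\nu=\pi^B$ and $\nu=\pi$ give the gradient shifted Q-functions of Saxena et al. (2026). We use the signed kernel
$$\nu_\theta=\pi_\theta\cdot(1+A/\tau).$$
At $\theta=\theta^*(x)$ we have $A=\tau(z-\pi z)$, so
$$\|\nu_{\theta^*(x)}-\pi_{\theta^*(x)}\|_1\le2\epsilon_{kl}. \tag{2}$$
Thus (1) applies when $c_0$ is small.

**Lemma 3.2.** Let $\pi=\pi_{\theta^*(x)}$ and $\nu=\nu_{\theta^*(x)}$. At every state,
$$\pi\big[\|\nabla\log\pi-\tau^{-1}(W^\nu-\pi W^\nu)\|\big]\le C\epsilon_{fd}.$$

The bound has no $\epsilon_{kl}$ term. It is proved in Appendix C.1.

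### 3.2 Reweighted Hypergradient Theorem

Summing over the $2H$ state-action pairs of the two trajectories, define
$$G(x,\pi,\nu)=\mathbb E_\pi\Big[\nabla l+\frac l\tau\sum_{(s,a)}\big(W^\nu(s,a)-\pi W^\nu(s)\big)\Big].$$

**Theorem 3.3.** For every $x$,
$$\|\nabla\Phi(x)-G(x,\pi_{\theta^*(x)},\nu_{\theta^*(x)})\|^2\le CF.$$

The proof is in Appendix C.

**Remark 3.4.** The population version of the AHO update is $G(x,\pi,\pi)$. By (2) and Lemma C.1, its squared bias is $O(F+\epsilon_{kl}^2)$. So the theorem also sharpens the analysis of AHO itself.

### 3.3 Reweighted Hypergradient Optimization (RHO) Algorithm

**Algorithm 1 (RHO).** Start from any $x_0$. For $t=0,\dots,T-1$:

1. Take $K$ projected policy gradient steps on $J(\cdot,x_t)$ with batch size $B$, obtaining $\theta$.
2. Average $B$ Monte Carlo estimates of $G(x_t,\pi_\theta,\nu_\theta)$.
3. Run steps 1 and 2 independently $I$ times, and select a central result $\hat G_t$.
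4. Set $x_{t+1}=x_t-\hat G_t/L$.

Output a uniformly random point $\hat x$ among $x_0,\dots,x_{T-1}$.

Appendix B gives the estimators and the selection rule. RHO uses only first derivatives and does not need to know $\epsilon_{kl}$ or $\epsilon_{fd}$.

## 4 Theoretical Analysis

We state the remaining assumptions and the main results, and then sketch the lower bound. Fix $L\ge1$.

**Assumption 4.1.** The reward is $C^1$ in $x$ and the log-policy is $C^1$ in $\theta$. The quantities $|r|$, $\|\nabla r\|$, $|\log\pi_\theta|$ and $\|\nabla_\theta\log\pi_\theta\|$ are at most $L$, and $\nabla r$ is $L$-Lipschitz in $x$.

This implies the boundedness and Lipschitz assumptions of Saxena et al. (2026). Smoothness of the reward is an addition.

**Assumption 4.2.** For every $x$, the function $J(\cdot,x)$ is $L$-smooth and $\theta^*(x)$ is interior to $\Theta$. The gap $\mathcal E(\theta)=J(\theta^*(x),x)-J(\theta,x)$ satisfies
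$$\mathcal E(\theta)\ge\frac{\|\theta-\theta^*(x)\|^2}{2L},\qquad \max_{\theta'\in\Theta}\big\{\langle\nabla_\theta J(\theta,x),\theta'-\theta\rangle-L\|\theta'-\theta\|^2\big\}\ge\frac{\mathcal E(\theta)}{2L^2}.$$

The first inequality is the quadratic growth used in the analysis of AHO. Since $J$ is bounded, it forces $\Theta$ to be bounded. We therefore state the Polyak–Łojasiewicz (PL) condition in its projected form (Karimi et al., 2016). This form implies the usual one, $\frac12\|\nabla_\theta J\|^2\ge\mathcal E/L$.

**Assumption 4.3.** The map $\theta^*$ is $C^1$ with $\|\nabla\theta^*\|_{op}\le L$, and $\Phi$ is $L$-smooth.

The convergence proof of AHO uses both properties.

Consider all problems with $d$ reward parameters that satisfy Assumptions 3.1 and 4.1–4.3. The minimax risk over algorithms that use at most $n$ samples is
$$\mathcal R_n(d)=\inf_{\text{algorithm}}\ \sup_{\text{problem}}\ \mathbb E\|\nabla\Phi(\hat x)\|^2.$$

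**Theorem 4.4.** For $\epsilon\le1/4$, RHO with $O(\epsilon^{-1})$ iterations and $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C(\epsilon+F)$. Hence, for all $d$ and $n\ge2$,
$$\mathcal R_n(d)\le C\Big(\frac{\log n}{\sqrt n}+F\Big).$$

For the next three results, let $L\ge L_0(\gamma,\tau,H)$ for a sufficiently large constant $L_0$.

**Theorem 4.5.** If $0<\epsilon\le cF$ and
$$n\le\frac c{\epsilon^2}\min\Big\{d,\Big(\frac F\epsilon\Big)^{1/3}\Big\},$$
then $\mathcal R_n(d)>\epsilon$. The hard problems have a strongly concave inner objective, well-specified Bradley–Terry labels and a known linear critic class with no approximation error.

**Corollary 4.6.** Suppose that, for fixed $C',q\ge0$,
$$\mathcal R_n(d)\le C'n^{-1/2}\log^qn+\Psi(\epsilon_{kl},\epsilon_{fd})\qquad\text{for all }d\text{ and }n\ge2.$$
Then $\Psi=\Omega(F/\log^{6q}(1/F))$ as $F\to0$.

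**Theorem 4.7.** Up to factors polylogarithmic in $n$,
$$\mathcal R_n(1)\asymp\frac1n+\min\Big\{\frac1{\sqrt n},\ \epsilon_{kl},\ \epsilon_{fd}^2\Big\}.$$

**Remark 4.8.** Apart from critic error and logarithms, the bound for AHO is $n^{-1/2}+\epsilon_{kl}+\epsilon_{fd}^2$. For $d=1$, the minimax risk is governed by the same three terms, but by the smallest of them. The additional $1/n$ is the risk in the realizable case.

**Remark 4.9.** In the hard problems, the second derivatives of $\log\pi_\theta$ grow as $\epsilon\to0$. The convergence theorem for AHO permits this, and the theorem of Gaur et al. (2026) does not. In the problems giving the exponent $7/3$, the third derivatives of $J$ also grow. We therefore verify smoothness of $\Phi$ directly, without the sufficient conditions in Lemma C.1 of Saxena et al. (2026). A floor-free guarantee still needs $\Omega(\epsilon^{-2})$ samples under those conditions, already for $d=1$ (Remark E.5).

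The proofs are in Appendices D–F. The idea of Theorem 4.5 is as follows. The policy parameter is $(v,w)\in\mathbb R^m\times\mathbb R$, and the outer loss depends only on $w$. At $m$ *reader* states, the reward makes $v_j/\rho$ track a known function $b_j(x)$, where $\rho$ is a small scale. At $m$ *probe* states, $v_j/\rho$ sets the phase of the policy and $w$ sets its amplitude. The transitions at probe $j$ have a bias of size $h$ with an unknown phase $\varphi_j$. The inner optimum then satisfies
$$w^*(x)\approx\frac hm\sum_{j=1}^m\sin(b_j(x)+\varphi_j).$$
We let $b$ vary as fast as smoothness of $\Phi$ allows. At any $x$ chosen without knowledge of the phases, the expected squared hypergradient norm is then of order $h$. Learning the phases takes $m/h^2$ samples. The reader rewards must have size $m^3h$, and this size controls both $\epsilon_{kl}$ and $\epsilon_{fd}^2$. Hence $m$ can be as large as $(F/h)^{1/3}$.

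## 5 Conclusion

At dimension-free sample complexity $\tilde O(\epsilon^{-2})$, the price of an unrealizable policy class is $\min\{\epsilon_{kl},\epsilon_{fd}^2\}$, up to logarithms. A first-order algorithm attains this floor, and access to Hessians cannot lower it. For one reward parameter we also obtained the full learning curve. We have not determined that curve in high dimension. In particular, we do not claim that the exponent $7/3$ is tight, or that $\epsilon^{-2}$ is optimal above the floor.

## A Related Work

### A.1 Bilevel optimization

We quote all rates for squared gradient norm $\epsilon$. Arjevani et al. (2023) prove that single-level problems need $\Omega(\epsilon^{-2})$ stochastic gradient queries. Pan and Yang (2026) prove $\Omega(\epsilon^{-2-1/p})$ for bilevel problems with order-$p$ smoothness. Their inner objective couples a scalar variable to a hidden function through a factor of the form $\rho\sin(w/\rho)$, and ours uses the same device.

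These bounds count calls to a specially designed local oracle. They do not apply to a learner that observes transitions and knows the reward and the policy class. Our bound applies to such a learner, and it hides phases in the transitions in place of a chain of directions. El Khoury et al. (2026) prove a statistical lower bound for hypergradient estimation in conditional-moment problems, where the optimal rate is parametric.

### A.2 Bilevel RL

Our estimator modifies that of Saxena et al. (2026), which extends the tabular formula of Yang et al. (2025). Other first-order guarantees appear in Gaur et al. (2025, 2026) and Zeng et al. (2026). For single-level policy optimization, Paczolay et al. (2026) give lower bounds in a black-box feedback model. We know of no earlier lower bound in terms of $\epsilon_{kl}$ and $\epsilon_{fd}$.

## B Full RHO Algorithm Implementation

Fix $x$ and $\theta$. A *rollout* follows $\pi_\theta$ over times $0,\dots,N$, where $N$ is independent and $\Pr(N\ge t)=\gamma^t$. Every estimate below uses fresh rollouts.

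**Advantage.** The sum of $r-\tau\log\pi_\theta$ along a rollout from $(s,a)$ has mean $Q(s,a)-\tau\log\pi_\theta(a|s)$. Along a rollout from $s$, it has mean $V(s)$. Let $\hat A(s,a)$ be the average of $k_0$ independent differences of these sums, where $k_0$ is a large constant.

**Policy gradient.** Take the last pair $(s,a)$ of a rollout from the initial distribution, and form $(1-\gamma)^{-1}\hat A(s,a)\nabla_\theta\log\pi_\theta(a|s)$. An inner step averages $B$ copies into $\hat g$ and sets $\theta^+=\mathrm{Proj}_\Theta(\theta+\frac2{3L}\hat g)$.

**Hypergradient.** Along a rollout from $(s_0,a_0)$, form
$$\hat W(s_0,a_0)=\sum_{t=0}^N\nabla r(s_t,a_t,x)\prod_{i=1}^t\big(1+\hat A(s_i,a_i)/\tau\big).$$
Draw a labeled pair of trajectories, and a fresh action $a'\sim\pi_\theta(\cdot|s)$ at each of its states. The estimate of $G$ is
$$\nabla l+\frac l\tau\sum_{(s,a)}\big(\hat W(s,a)-\hat W(s,a')\big). \tag{3}$$

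**Selection.** A run of steps 1 and 2 stops and returns $0$ if it would use more than $CKB$ samples. For each of the $I$ results, consider the smallest ball centered there that contains more than half of the results. Select the result with the smallest such ball. This rule is due to Nemirovski and Yudin (1983).

## C Proof of Theorem 3.3

### C.1 Lemmas for the Proof of Theorem 3.3

By Assumption 4.1, the action space has volume in $[e^{-L},e^L]$. The functions $Q,V,A,l,\nabla l$ are bounded by $C$, and $\nabla l$ is $C$-Lipschitz in $x$.

**Lemma C.1.** Let $\|\nu\|_1,\|\nu'\|_1\le\gamma^{-1/2}$, and let $\pi,\pi'$ be policies.

1. We have $\|W^\nu\|_\infty\le C$. Every bounded $f$ satisfies $\|f-W^\nu\|_\infty\le C\|f-\nabla r-\gamma P\nu f\|_\infty$.
2. $|\phi(x,\pi)-\phi(x,\pi')|\le C\|\pi-\pi'\|_1$.
3. $\|G(x,\pi,\nu)-G(x',\pi',\nu')\|\le C(\|x-x'\|+\|\pi-\pi'\|_1+\|\nu-\nu'\|_1)$.

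*Proof.* The operator $\gamma P\nu$ has norm at most $\sqrt\gamma$, which gives part 1.

Couple the $2H$ actions one at a time. The laws of a labeled pair under $\pi$ and $\pi'$ are then within total variation distance $H\|\pi-\pi'\|_1$. This gives part 2.

Apply part 1 with $f$ equal to $W^{\nu'}$ at $x'$. It shows that $W$ changes by at most $C(\|x-x'\|+\|\nu-\nu'\|_1)$. The integrand of $G$ is therefore bounded and Lipschitz in $(x,\pi,\nu)$. Together with the coupling, this gives part 3. ∎

*Proof of Lemma 3.2.* Put $g=\nabla\log\pi$, so that $\|g\|\le L^2$ and $\pi g=0$. The $t$-th term of the discounted series for $Q$ has derivative at most $C(t+1)\gamma^t$. Hence $\nabla Q$ exists and is bounded.

Since $\tau\log\pi^B=Q-V^B$, we have $g=\tau^{-1}(\nabla Q-\nabla V^B)-\nabla z$. Subtracting the mean under $\pi$ gives
$$g=\tau^{-1}(\nabla Q-\pi\nabla Q)+e,\qquad \pi\|e\|\le2\epsilon_{fd}. \tag{4}$$
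Differentiate $V=\pi[Q-\tau\log\pi]$. Using $\pi g=0$, then (4) and $\pi A=0$, we get
$$\nabla V=\pi\nabla Q+\pi[gA]=\pi[(1+A/\tau)\nabla Q]+\pi[eA]=\nu\nabla Q+\pi[eA].$$
Thus $\nabla Q-\nabla r-\gamma P\nu\nabla Q=\gamma P\pi[eA]$, which has norm at most $C\epsilon_{fd}$. Lemma C.1 gives $\|\nabla Q-W^\nu\|_\infty\le C\epsilon_{fd}$. Substituting this into (4) proves the lemma. ∎

The soft Bellman operator $\mathcal TV=\tau\log\int e^{(r+\gamma PV)/\tau}da$ is a $\gamma$-contraction in the supremum norm. Let $V^\circ$ be its fixed point. Put $Q^\circ=r+\gamma PV^\circ$, $\pi^\circ_x\propto e^{Q^\circ/\tau}$ and $\Phi^\circ(x)=\phi(x,\pi_x^\circ)$.

**Lemma C.2.** We have $\|\pi_{\theta^*(x)}-\pi_x^\circ\|_1\le C\epsilon_{kl}$ and $\nabla\Phi^\circ(x)=G(x,\pi_x^\circ,\pi_x^\circ)$. Moreover, $\Phi^\circ$ is $C$-smooth.

*Proof.* The map from $Q$ to the policy proportional to $e^{Q/\tau}$ is $(2/\tau)$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, as differentiation along a segment shows.

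For $\pi=\pi_{\theta^*(x)}$ we have $\mathcal TV-V=V^B-V=-\tau\pi z$. Contraction gives $\|V-V^\circ\|_\infty\le\tau\epsilon_{kl}/(1-\gamma)$, so $\|\pi^B-\pi_x^\circ\|_1\le C\epsilon_{kl}$. Also,
$$\int|\pi-\pi^B|\,da=2\pi[(1-e^z)_+]\le2\pi|z|\le2\epsilon_{kl}.$$
This proves the first claim.

The map $(x,Q)\mapsto Q-r-\gamma P\,\tau\log\int e^{Q/\tau}da$ is $C^1$ on bounded measurable functions. Its derivative in $Q$ at $Q^\circ$ is the invertible operator $\mathrm{Id}-\gamma P\pi^\circ$. The implicit function theorem gives $\nabla Q^\circ=W^{\pi^\circ}$. Hence $\nabla\log\pi^\circ=\tau^{-1}(W^{\pi^\circ}-\pi^\circ W^{\pi^\circ})$, and the score function identity gives the second claim.

This score is bounded, so $x\mapsto\pi_x^\circ$ is $C$-Lipschitz in $\|\cdot\|_1$. Lemma C.1 now gives smoothness. ∎

### C.2 Proof of Theorem 3.3

Let $\pi=\pi_{\theta^*(x)}$ and $\nu=\nu_{\theta^*(x)}$. The score function identity gives
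$$\nabla\Phi=\mathbb E_\pi\Big[\nabla l+l\sum_{(s,a)}\nabla\log\pi(a|s)\Big].$$
Since $l$ is bounded, Lemma 3.2 yields $\|\nabla\Phi-G(x,\pi,\nu)\|\le C\epsilon_{fd}$.

For the other bound, put $f=\Phi-\Phi^\circ$. By Lemmas C.1 and C.2 and Assumption 4.3, $f$ is $C$-smooth and $|f|\le C\epsilon_{kl}$ on $\mathbb R^d$. One gradient step decreases $f$ by at least $\|\nabla f\|^2/(2C)$. Hence $\|\nabla f\|^2\le C\epsilon_{kl}$, which is Landau's inequality. The same lemmas and (2) give $\|\nabla\Phi^\circ-G(x,\pi,\nu)\|\le C\epsilon_{kl}$. Therefore $\|\nabla\Phi-G(x,\pi,\nu)\|^2\le C\epsilon_{kl}$. ∎

## D Proof of Theorem 4.4

### D.1 Lemmas for the Proof of Theorem 4.4

**Lemma D.1.** The maps $\theta\mapsto\pi_\theta$ and $\theta\mapsto\nu_\theta$ are $C$-Lipschitz in $\|\cdot\|_1$. The policy gradient estimate is unbiased with second moment at most $C$. If $\|\theta-\theta^*(x)\|\le c_0$, the same holds for (3) as an estimate of $G(x,\pi_\theta,\nu_\theta)$. For every $\theta$, each estimate uses at most $C$ samples in expectation.

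*Proof.* Differentiating the Bellman equations gives
$$\nabla_\theta V=\pi_\theta[A\nabla_\theta\log\pi_\theta]+\gamma\pi_\theta P\nabla_\theta V.$$
So $V,Q,A$ are $C$-Lipschitz in $\theta$, which gives the first claim. Unrolling the identity shows that the policy gradient estimate is unbiased. Its second moment and all expected costs are bounded because $\mathbb EN^2\le C$.

By (2) and the first claim, $\pi_\theta[A^2]\le C\pi_\theta|A|\le C(\epsilon_{kl}+\|\theta-\theta^*(x)\|)$. Since $\pi_\theta A=0$, every state satisfies
$$\mathbb E_{a\sim\pi_\theta}\big[(1+\hat A/\tau)^2\big]\le1+C(c_0+1/k_0)\le\gamma^{-1/2}$$
for suitable $c_0$ and $k_0$. In particular, $\|\nu_\theta\|_1\le\gamma^{-1/2}$.

The $t$-th term of $\hat W$, taken to be zero when $N<t$, has mean $(\gamma P\nu_\theta)^t\nabla r$. Its second moment is at most $L^2\gamma^{t}\gamma^{-t/2}$. By Minkowski's inequality, $\hat W$ has mean $W^{\nu_\theta}$ and bounded second moment. The claim for (3) follows. ∎

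**Lemma D.2.** For $B\ge2$ and $K=\lceil C\log B\rceil$, the inner loop returns $\theta$ with $\mathbb E\|\theta-\theta^*(x)\|^2\le C/B$.

*Proof.* Let $e=\hat g-\nabla_\theta J$. The step $u=\theta^+-\theta$ maximizes $\langle\hat g,u\rangle-\frac{3L}4\|u\|^2$ over $\Theta-\theta$. Use smoothness, and apply $|\langle e,u\rangle|\le\|e\|^2/L+L\|u\|^2/4$ twice:
$$J(\theta^+,x)-J(\theta,x)\ge\max_{u\in\Theta-\theta}\{\langle\nabla_\theta J,u\rangle-L\|u\|^2\}-\frac{2\|e\|^2}L.$$
Assumption 4.2 gives $\mathbb E\mathcal E(\theta^+)\le(1-\frac1{2L^2})\mathbb E\mathcal E(\theta)+C/B$. The initial gap is at most $C$. Iterating and applying quadratic growth finishes the proof. ∎

**Lemma D.3.** Let $\eta,\delta\in(0,1/2]$ and $x\in\mathbb R^d$. With at most $C\eta^{-2}\log(1/\eta)\log(1/\delta)$ samples, each of the following can be computed with probability at least $1-\delta$:

1. an estimate of $\nabla\Phi(x)$ with error at most $\eta+C_1\sqrt F$, for a constant $C_1$;
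2. an estimate of $\Phi(x)$ with error at most $\eta$.

*Proof.* Consider one run with $B=\lceil C\eta^{-2}\rceil$. By Markov's inequality and Lemmas D.1 and D.2, each of three events has probability at least $0.9$:

- the inner error is $O(B^{-1/2})$;
- given that, the average in step 2 is within $O(B^{-1/2})$ of its mean;
- the sample limit is not exceeded.

By Lemmas C.1 and D.1, with probability at least $0.7$ the result is within $\eta/3$ of $G(x,\pi_{\theta^*(x)},\nu_{\theta^*(x)})$. Call such a result good.

For $I=\lceil C\log(1/\delta)\rceil$, Hoeffding's inequality shows that more than half of the results are good with probability at least $1-\delta$. The selected ball then has radius at most $2\eta/3$ and contains a good result. Theorem 3.3 gives part 1. For part 2, average $l$ in place of (3). ∎

### D.2 Proof of Theorem 4.4

Take $T=\lceil1/\epsilon\rceil$, $\eta=\sqrt\epsilon$ and $\delta=\epsilon/T$. By smoothness,
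$$\Phi(x_{t+1})\le\Phi(x_t)-\frac{\|\nabla\Phi(x_t)\|^2}{2L}+\frac{\|\hat G_t-\nabla\Phi(x_t)\|^2}{2L}.$$
All $T$ estimates satisfy Lemma D.3 with probability at least $1-\epsilon$. On that event, summing over $t$ gives
$$\frac1T\sum_t\|\nabla\Phi(x_t)\|^2\le C(\epsilon+F).$$
Since $\Phi$ is bounded and smooth, $\|\nabla\Phi\|\le C$ everywhere. The failure event therefore contributes at most $C\epsilon$. The total number of samples is $O(\epsilon^{-2}\log^2(1/\epsilon))$. ∎

## E Proof of Theorem 4.5

### E.1 Lemmas for the Proof of Theorem 4.5

In this appendix, constants depend only on $\gamma,\tau,H$.

**Parameters.** Put $\lambda=\gamma^H/3$, $M=24/\lambda$ and $r_0=1/(5\sqrt M)<1/8$. Let $1\le k\le d$ and $m=2k$. Choose $\alpha,\rho,h>0$ with
$$\alpha^2\le\frac{r_0}4,\qquad \rho\le\frac{\alpha^2}m,\qquad \kappa:=\frac h\rho\le\kappa_0,\qquad h\alpha^2\le m^3\rho^2, \tag{5}$$
where $\kappa_0\le1/4$ is a small absolute constant. For $i\le k$ define
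$$\psi_{2i-1}(x)=\sin(x_i/\alpha),\qquad\psi_{2i}(x)=\cos(x_i/\alpha).$$
Put $\beta=\alpha^2/(m\rho)\ge1$ and $b(x)=\beta\psi(x)\in\mathbb R^m$.

**The MDP.** The action space is $[0,1)$. The parameter $\theta=(v,w)\in\mathbb R^m\times\mathbb R$ ranges over the ball $\Theta$ of radius $r_0$. Let $q_w$ be the density equal to $\frac32+2w$ on $[0,\frac12)$ and to $\frac12-2w$ on $[\frac12,1)$.

| State | Reward | Policy density |
|---|---|---|
| start | $\tau\log q_0(a)$ | $q_w(a)$ |
| reader $j\le m$ | $2\tau M\alpha^2\psi_j(x)\cos2\pi a$ | $1+v_j\cos2\pi a$ |
| probe $j\le m$ | $0$ | $1+\rho\sin(w/\rho)\sin(2\pi a+v_j/\rho)$ |
| balance | $0$ | $1+u(\theta)\cos2\pi a$ |
| $s_\pm$ | $\pm2\tau M/\gamma$ | $1$ |
| waiting, absorbing | $0$ | $1$ |

The process is at the start state at time $0$ and at distinct waiting states at times $1,\dots,H-1$. At time $H$ it is at a uniform reader, a uniform probe or the balance state, each with probability $1/3$. From probe $j$ it moves to $s_\pm$ with probability
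$$\tfrac12\big(1\pm h\cos(2\pi a-\varphi_j)\big).$$
All remaining transitions lead to the absorbing state. Labels follow the Bradley–Terry model for the reward $r(\cdot,\cdot,0)$. Only the phases $\varphi\in[0,2\pi)^m$ are unknown.

**The balance state.** We choose $u$ so that the total entropy cost is exactly quadratic. For $|t|\le1/2$ and $|w|\le1/8$, let
$$E(t)=\int_0^1(1+t\cos2\pi a)\log(1+t\cos2\pi a)\,da,\qquad E_0(w)=\mathrm{KL}(q_w\|q_0).$$
Both functions and their first derivatives vanish at $0$. Moreover, $\frac13\le E''\le1$ and $0\le E_0''\le10$. Define $u(\theta)>0$ by
$$E(u(\theta))=\Lambda(\theta):=\frac M2(\rho^2+\|\theta\|^2)-\frac{E_0(w)}\lambda-\frac1m\sum_jE(v_j)-E\big(\rho\sin(w/\rho)\big). \tag{6}$$

**Lemma E.1.** The function $u$ is well defined, $u\le C(\rho+\|\theta\|)$, and Assumption 4.1 holds with $L=C$.

*Proof.* The subtracted terms in (6) are nonnegative. Their sum is at most $(5/\lambda+1/2)\|\theta\|^2\le M\|\theta\|^2/4$. Hence
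$$\frac M4(\rho^2+\|\theta\|^2)\le\Lambda\le\frac M2(\rho^2+\|\theta\|^2)\le\frac1{25}<E(1/2).$$
So $u\in(0,1/2)$ exists and is smooth. Since $u^2/6\le E(u)\le u^2/2$, it is of order $(\rho^2+\|\theta\|^2)^{1/2}$. We also have $\|\nabla_\theta\Lambda\|\le2M\|\theta\|$ and $E'(u)\ge u/3$. Thus $\|\nabla_\theta u\|\le C$.

At a probe, the density has gradient of norm at most $1$, because the amplitude $\rho$ cancels the frequency $1/\rho$. The remaining densities are affine in $\theta$, and all densities lie in $[1/4,2]$. Finally, $\alpha^2\psi_j$ and its first two derivatives are bounded by $\alpha^2$, $\alpha$ and $1$. ∎

**Lemma E.2.** The function $J(\cdot,x)$ is $c$-strongly concave, and Assumption 4.2 holds for all $L\ge C$. The map $\theta^*$ is smooth with $\|\nabla\theta^*\|_{op}\le2\alpha/m$. Assumption 3.1 holds with $\epsilon_{kl}=C\alpha^2$ and $\epsilon_{fd}=C\alpha$.

*Proof.* Write $\xi=v/\rho$ and $\zeta=w/\rho$. The start state contributes $-\tau E_0(w)$ to $J$. The values of reader $j$, probe $j$ and the balance state are, respectively,
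$$\tau[M\alpha^2\psi_jv_j-E(v_j)],\qquad \tau[Mh\rho\sin\zeta\sin(\xi_j+\varphi_j)-E(\rho\sin\zeta)],\qquad-\tau E(u).$$
Their discounted weights are $\lambda/m$, $\lambda/m$ and $\lambda$. By (6),
$$J=\tau\lambda M\rho^2\Big[-\frac{1+\|\xi\|^2+\zeta^2}2+\langle b(x),\xi\rangle+\frac\kappa m\sum_j\sin\zeta\,\sin(\xi_j+\varphi_j)\Big]. \tag{7}$$
The last term in brackets has Hessian of norm at most $2\kappa\le1/2$ in $(\xi,\zeta)$. So the eigenvalues of $-\nabla_\theta^2J$ lie in $\tau\lambda M\cdot[\frac12,\frac32]$.

The maximizer of (7) over $\mathbb R^{m+1}$ satisfies
$$\xi_j=b_j+\frac\kappa m\sin\zeta\cos(\xi_j+\varphi_j),\qquad \zeta=\frac\kappa m\sum_j\cos\zeta\sin(\xi_j+\varphi_j). \tag{8}$$
Thus $|\zeta|\le\kappa$ and $\|\theta^*\|\le\rho\beta\sqrt m+2\rho\le3\alpha^2<r_0$. The maximizer is interior to $\Theta$, and it is smooth in $x$ by the implicit function theorem. Strong concavity makes $(\xi,\zeta)$ a $2$-Lipschitz function of $b$. Since $\|\nabla b\|_{op}=\beta/\alpha$, we get $\|\nabla\theta^*\|_{op}\le2\rho\beta/\alpha=2\alpha/m$.

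For large $L$, the function $J$ is $L$-smooth and $(1/L)$-strongly concave. This gives quadratic growth. It also gives the projected PL inequality, by taking $\theta'=\theta+(\theta^*-\theta)/(2L^2)$.

It remains to check Assumption 3.1. Use $q_0$ as a reference density at the start state, and $1$ elsewhere. The Boltzmann policy equals the reference except at readers and probes. There it is proportional to $\exp(2M\alpha^2\psi_j\cos2\pi a)$ and $\exp(2Mh\cos(2\pi a-\varphi_j))$, respectively. So $\log\pi^B$ is within $C\alpha^2$ of the reference log-density, and $\|\nabla\log\pi^B\|\le C\alpha$. The same two bounds hold for $\log\pi_{\theta^*(x)}$, by Lemma E.1 and the bounds on $\theta^*$. Hence $|z|\le C\alpha^2$ and $\|\nabla z\|\le C\alpha$ pointwise. ∎

For all $\theta$ and $x$, each $Q(s,\cdot)$ lies in the span of $1$, $\cos2\pi a$, $\sin2\pi a$ and $\log q_0$. This gives the exact linear critic class in Theorem 4.5.

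**Lemma E.3.** The function $\Phi$ is $C$-smooth. For $i\le k$, let
$$Z_i(x,\varphi)=\cos(x_i/\alpha)\cos(b_{2i-1}(x)+\varphi_{2i-1})-\sin(x_i/\alpha)\cos(b_{2i}(x)+\varphi_{2i}).$$
Then, for every $x$,
$$\|\nabla\Phi(x)\|^2\ge c\,\frac{h^2\alpha^2}{m^4\rho^2}\sum_{i=1}^k\Big(Z_i^2-\frac18\Big).$$

*Proof.* In a compared trajectory, only the first action earns reward. If the two first actions lie in the same half of $[0,1)$, the loss is $\log2$. Otherwise its mean is the binary entropy of $3^\tau/(1+3^\tau)$, which we write as $\log2-\omega$ with $\omega>0$. The second case has probability $2(\frac34+w)(\frac14-w)$. Hence
$$\Phi=\text{const}+\omega\big(w^*+2(w^*)^2\big),\qquad \nabla\Phi=\omega(1+4w^*)\nabla w^*, \tag{9}$$
where $1+4w^*\in[\frac12,\frac32]$.

We now differentiate (8). The constants in $O(\cdot)$ below are absolute. Let $t(y,\zeta)$ be the unique solution of $t=y+\frac\kappa m\sin\zeta\cos t$. Implicit differentiation gives $t-y=O(\kappa)$ and $t_y=1+O(\kappa)$, and bounds all first and second derivatives of $t$. So $S(y,\zeta)=\cos\zeta\sin t(y,\zeta)$ also has bounded derivatives up to order two.

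With $y_j=b_j+\varphi_j$, the system (8) reduces to $\zeta=\frac\kappa m\sum_jS(y_j,\zeta)$. Therefore
$$\frac{\partial\zeta}{\partial b_j}=\frac\kappa m\,\frac{S_y(y_j,\zeta)}D,\qquad D=1-\frac\kappa m\sum_{j'}S_\zeta(y_{j'},\zeta)=1+O(\kappa).$$
Since $|\zeta|\le\kappa$, this gives
$$\frac{\partial\zeta}{\partial b_j}=\frac\kappa m\big(\cos y_j+O(\kappa)\big). \tag{10}$$
The derivative of $S_y(y_j,\zeta)$ in $b_{j'}$ is $O(\mathbb 1_{j=j'}+1/m)$, and that of $D$ is $O(1/m)$. So the entries of $\nabla_b^2\zeta$ are $\frac\kappa mO(\mathbb 1_{j=j'}+1/m)$, and $\|\nabla_b^2\zeta\|_{op}=O(\kappa/m)$.

We have $w^*=\rho\,\zeta(b(x))$. Each $b_j$ depends on one coordinate of $x$, and each coordinate enters at most two of the $b_j$. The chain rule, $\beta\ge1$ and (5) give
$$\|\nabla^2w^*\|_{op}\le C\,\frac hm\cdot\frac{\beta^2+\beta}{\alpha^2}\le C\frac{h\alpha^2}{m^3\rho^2}\le C.$$
Together with (9) and $\|\nabla w^*\|\le2\alpha/m$, this proves smoothness.

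Finally, (10) gives
$$\frac{\partial w^*}{\partial x_i}=\frac{h\alpha}{m^2\rho}(Z_i+e_i),\qquad e_i=O(\kappa).$$
Choose $\kappa_0$ so that $|e_i|\le1/4$. Then $(Z_i+e_i)^2\ge Z_i^2/2-1/16$, and (9) gives the claim. ∎

The next lemma is a version of Assouad's method (see Tsybakov, 2009) for adaptive queries.

**Lemma E.4.** Let the phases be independent and uniform. Every algorithm that uses $n\le m/(64h^2)$ samples has
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\ge c\,\frac{h^2\alpha^2}{m^3\rho^2}.$$

*Proof.* Let $\mathbb P_\varphi$ be the law of the algorithm's transcript and output. Let $\mathbb P^i_\varphi$ be that law when the transitions from probes $2i-1$ and $2i$ are replaced by fair coins. Let $n_i$ count the queries to these two probes.

A coin with mean $(1+t)/2$ has divergence at most $t^2$ from a fair coin. The chain rule gives $\mathrm{KL}(\mathbb P_\varphi\|\mathbb P_\varphi^i)\le h^2\mathbb E_\varphi n_i$. Since $\sum_in_i\le n$, the inequalities of Pinsker and Jensen give
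$$\frac1k\sum_i\mathrm{TV}(\mathbb P_\varphi,\mathbb P^i_\varphi)\le\sqrt{\frac{h^2n}{2k}}\le\frac18.$$

The law $\mathbb P_\varphi^i$ does not depend on $(\varphi_{2i-1},\varphi_{2i})$. For every fixed $x$, the average of $Z_i^2$ over these two phases is $1/2$. Hence $Z_i(\hat x,\varphi)^2$ has mean $1/2$ when $\varphi$ is uniform and $\hat x$ is drawn from $\mathbb P_\varphi^i$.

Since $0\le Z_i^2\le2$, the true law satisfies $\frac1k\sum_i\mathbb EZ_i^2\ge\frac12-\frac28=\frac14$. Lemma E.3 finishes the proof. ∎

### E.2 Proof of Theorem 4.5

Take $h=C_2\epsilon$, $\rho=h/\kappa_0$ and $\alpha^2=m^3\rho$. The last three conditions in (5) hold. The bound of Lemma E.4 becomes $c\kappa_0h$, which exceeds $\epsilon$ when $C_2$ is large.

Now choose $k=\min\{d,\lfloor c_2(F/\epsilon)^{1/3}\rfloor\}$. Then
$$\alpha^2\le8c_2^3C_2F/\kappa_0.$$
For small $c_2$, the first condition in (5) holds, and the two errors in Lemma E.2 are at most the prescribed $\epsilon_{kl}$ and $\epsilon_{fd}$. The hypothesis $\epsilon\le cF$ ensures $k\ge1$. By Lemmas E.1–E.3, every $\varphi$ gives an admissible problem. Lemma E.4 then gives $\mathcal R_n(d)>\epsilon$ whenever $n\le k/(32C_2^2\epsilon^2)$. ∎

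*Proof of Corollary 4.6.* Let $\Gamma=\Gamma_0\log^q(1/F)$ for a large constant $\Gamma_0$. Take $\epsilon=F/\Gamma^6$, $d\ge\Gamma^2$ and $n=\lfloor c\Gamma^2/\epsilon^2\rfloor$. Theorem 4.5 gives $\mathcal R_n(d)>\epsilon$. For small $F$ we have $\log n\le3\log(1/F)$, so
$$C'n^{-1/2}\log^qn\le C'\sqrt{2/c}\;3^q\,\epsilon/\Gamma_0\le\epsilon/2.$$
Thus $\Psi\ge\epsilon/2$. ∎

**Remark E.5.** Take instead $m=2$, a small constant $\alpha$ and $h=\rho^2$, and let $\rho\to0$. Conditions (5) hold, and Lemma E.4 gives risk $\Omega(n^{-1/2})$ at $n\asymp h^{-2}$. By (7), the derivatives of $J$ in $(\theta,x)$ up to order three are now uniformly bounded. The outer loss is a fixed quadratic in $w$. This proves the last claim of Remark 4.9.

## F Proof of Theorem 4.7

### F.1 Lemmas for the Proof of Theorem 4.7

The first lemma combines random search with bisection, as in Chewi et al. (2023). It handles the cost of accuracy with Levin's multiscale sampling (see Goldreich, 2017).

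**Lemma F.1.** Let $d=1$, $q\in\{2,4\}$ and $\sigma\le1/2$. Suppose that for every $x$ and $\eta\in[\sigma,1/2]$, we can estimate $\Phi'(x)$ within $\eta$, with failure probability $\delta$, from $\tilde O(\eta^{-q}\log(1/\delta))$ samples. Then $\tilde O(\sigma^{-q})$ samples suffice to achieve $\mathbb E|\Phi'(\hat x)|^2\le C\sigma^2$.

*Proof.* Let $X$ be uniform on $[0,C/\sigma]$. Since $\Phi$ is bounded, $|\mathbb E\Phi'(X)|\le\sigma$. So $Y=\Phi'(X)+4\sigma$ is bounded and has mean at least $3\sigma$.

Put $\eta_j=2^j\sigma$ for $0\le j<j_0$, where $j_0=\lceil C\log(1/\sigma)\rceil$ is taken just large enough to cover the range of $Y$. Then
$$Y\le2\sigma+\sum_j4\eta_j\mathbb 1\{Y\ge2\eta_j\}.$$
Taking expectations shows that some $j$ has $\Pr(Y\ge2\eta_j)\ge2^{-j}/(4j_0)$.

For each $j$, draw $\lceil8j_02^j\log(1/\sigma)\rceil$ copies of $X$. Estimate $\Phi'$ at each within $\min\{\eta_j,1/2\}$, and accept a point if its estimate is at least $\eta_j-4\sigma$. If the estimates are accurate, every accepted point has $\Phi'\ge-4\sigma$, and every point with $Y\ge2\eta_j$ is accepted. A point of the latter kind is drawn with probability at least $1-\sigma^2$.

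We thus obtain $x_+$ with $\Phi'(x_+)\ge-4\sigma$. By symmetry we obtain $x_-$ with $\Phi'(x_-)\le4\sigma$. The cost is $\sum_j\tilde O(2^j\min\{\eta_j,1/2\}^{-q})=\tilde O(\sigma^{-q})$.

Next estimate $\Phi'$ within $\sigma$ at the midpoint. Replace $x_+$ by the midpoint if the estimate is nonnegative, and replace $x_-$ otherwise. Both inequalities are preserved. After $O(\log(1/\sigma))$ steps, $|x_+-x_-|\le\sigma/L$, and so $|\Phi'(x_+)|\le5\sigma$.

There are $\tilde O(1/\sigma)$ estimates in all. With $\delta=\sigma^4$, the total failure probability is $O(\sigma^2)$. Since $\Phi'$ is bounded, the claim follows. ∎

**Lemma F.2.** We have $\mathcal R_n(1)\ge c/n$, even when $\epsilon_{kl}=\epsilon_{fd}=0$.

*Proof.* Use a start state followed by an absorbing state with zero reward and uniform policy. At the start state, with $a\in[0,1)$ and $\theta$ in the unit disk, let
$$\pi_\theta=1+\tfrac12(\theta_1\cos2\pi a+\theta_2\sin2\pi a),\qquad r=\tau\log\big(1+\tfrac14\cos(2\pi a-x)\big).$$
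Then $\theta^*(x)=\frac12(\cos x,\sin x)$, $J=-\tau\,\mathrm{KL}(\pi_\theta\|\pi_{\theta^*})$ and $\pi^B=\pi_{\theta^*}$. The eigenvalues of $-\nabla^2_\theta J$ lie in $[\tau/12,\tau/4]$.

Let $f(a)=\cos(2\pi a-\varphi)$ and $h=1/(12\sqrt n)$. For first actions $a$ and $a'$, let $\Pr(y=1)=\frac12+h(f(a)-f(a'))$. Write the loss as $l=\log(2\cosh(\Delta_x/2))-(y-\frac12)\Delta_x$. By rotation invariance, the mean of the first term does not depend on $x$. The density and the reward are even in $2\pi a-x$, and the reward is strictly increasing in $\cos(2\pi a-x)$. Hence
$$\Phi(x)=\text{const}-2h\,\mathrm{Cov}_{\pi_{\theta^*}}(f,r)=\text{const}-c_3h\cos(x-\varphi)$$
with $c_3>0$. All the assumptions hold.

Each label has divergence at most $16h^2$ from a fair coin. So the transcript is within total variation distance $\sqrt{8nh^2}\le1/4$ of one that does not depend on $\varphi$. For uniform $\varphi$, this gives $\mathbb E\sin^2(\hat x-\varphi)\ge1/4$. ∎

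### F.2 Proof of Theorem 4.7

For the lower bound, combine Lemma F.2 with Theorem 4.5 at $\epsilon=\min\{cF,\sqrt{c/n}\}$.

For the upper bound, we apply Lemma F.1 in two ways. If $\sigma\ge2C_1\sqrt F$, part 1 of Lemma D.3 supplies its hypothesis with $q=2$. This gives $\mathcal R_n(1)\le\tilde O(1/n)+CF$.

For any $\sigma$, part 2 of Lemma D.3 estimates $\Phi(x)$ and $\Phi(x+\eta/L)$ within $\eta^2/(4L)$. Their difference quotient is within $\eta$ of $\Phi'(x)$, so the hypothesis holds with $q=4$. This gives $\mathcal R_n(1)\le\tilde O(n^{-1/2})$. Taking the smaller of the two bounds proves the theorem. ∎
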